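# Asymptotically Shortest Honest Simultaneous Intervals for Mediation with Random Total Effects

Claude

*Autonomous unpublished manuscript*

**Summary.** Boss et al. (2023) borrow an external total effect in mediation analysis by modeling the internal total effect as a normal random effect. We ask how much of the resulting precision survives when intervals must cover the effects of many exposures simultaneously, however wrong the external estimates may be. We work in the Gaussian linear mediation model with $n$ subjects, a fixed number of mediators, and $q\to\infty$ exposures, where $q\log q=o(n)$. For orthogonal exposures we find the exact first-order constant for the shortest average length under the random effects model. One procedure comes arbitrarily close to this constant, adapts to the random effect variance over any compact range of positive values, and remains valid for weakly correlated exposures. To first order, robustness always costs nothing for at least one of the direct and indirect effects. It costs nothing for both, at every partial $R^2$, if and only if the random effect variance is at least $0.691\ldots$ times the internal sampling variance of the total effect. The proof determines how heavy the tail of a random effects distribution can be while its noisy observations remain indistinguishable from normal.

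## 1. Introduction

The total effect (TE) of an exposure is often known from studies much larger than those that measure mediators. Boss et al. (2023) showed that this information improves estimation of the natural direct effect (NDE) and the natural indirect effect (NIE). The external and internal populations may be incongenial, meaning that their TEs differ. Their recommended *soft constraint* method therefore treats the difference as a normal random effect and estimates its variance from the data.

Their application concerned three phthalate metabolites at two visits, and studies of the wider exposome involve many more exposures. With many exposures, an analyst can check whether the differences between external and internal TE estimates look normal. Simultaneous coverage, however, depends on the far tail of the true differences, which are seen only through noise. We determine how much such a check, or any other use of the data, can justify.

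Intervals are called *honest* if their coverage requires no assumption on the external bias. For a single effect, honest intervals cannot improve on the internal rate (Chen, Zhang and Ye, 2021; Meng and Li, 2026). For many effects, Armstrong, Kolesár and Plagborg-Møller (2022) protect empirical Bayes intervals against non-normal random effects, but they control average coverage. *Honest confidence balls with auxiliary data* (2026) gives sharp radii for balls. These results do not determine the length of simultaneous intervals under normal random effects, and we know of no earlier result that does.

We make three contributions. First, we find the exact exponent for the number of large incongenialities that can hide among apparently normal random effects. Over an intermediate range of sizes it exceeds the exponent given by the sparse mixture detection boundary (Donoho and Jin, 2004; Cai, Jeng and Jin, 2011), because the bulk of the distribution can be rearranged to mask the outliers. Second, we turn this exponent into matching lower and upper bounds on interval length, under the conditions stated in the Summary. Third, we characterize when the soft constraint variance of Boss et al. can be attained honestly.

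Several tools are borrowed. Hermite perturbations of a normal mixing distribution were used for lower bounds by Kim (2014) and Polyanskiy and Wu (2021). Bounding tails by squared orthogonal polynomials is classical; see Lindsay and Basak (2000). Inference through a confidence band for the marginal distribution follows Ignatiadis and Wager (2022).

Section 2 defines the problem and the procedure, and Section 3 states the results. Section 4 gives a numerical example and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Methods

### 2.1 Notation and Model Specifications

For $i=1,\dots,n$, let $A_i$ be a row of $q$ exposures, $M_i$ a row of $p_m$ mediators, and $C_i$ a row of $p_c$ confounders. We condition on the exposures and confounders. Independently over $i$,
$$
Y_i\mid M_i\sim N(M_i\beta_m+A_i\beta_a+C_i\beta_c,\ \sigma_e^2),\qquad
M_i^\top\sim N\Big(\sum_{j}A_{ij}\alpha_j+\alpha_cC_i^\top,\ \Sigma_m\Big).
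$$
Under the usual identification assumptions, exposure $j$ has $\mathrm{NIE}_j=\alpha_j^\top\beta_m$, $\mathrm{NDE}_j=\beta_{a,j}$, and TE $\theta_j=\mathrm{NIE}_j+\mathrm{NDE}_j$. Put
$$
\sigma_t^2=\sigma_e^2+\beta_m^\top\Sigma_m\beta_m,\qquad R^2=\beta_m^\top\Sigma_m\beta_m/\sigma_t^2 .
$$

We replace $A$ by its residual on $C$, which changes only the coefficients of $C$. We scale the exposures so that $\Gamma=n(A^\top A)^{-1}$ has unit diagonal. Throughout,
$$
p_m,\ p_c\ \text{are fixed},\qquad q\to\infty,\qquad q\log q=o(n),\qquad \|\Gamma\|_{\rm op}=O(1).
$$
Write $L=\log q$ and $\ell=\sqrt{2L}$.

The external estimates $\hat\theta_j^E$ are treated as given constants. The standardized incongeniality is
$$
\Delta_j=\sqrt n\,(\hat\theta_j^E-\theta_j)/\sigma_t .
$$
In the *soft constraint model*, the $\Delta_j$ are independent $N(0,\tau^2)$ variables with $\tau>0$. The direct effects $\beta_{a,j}=\theta_j-\alpha_j^\top\beta_m$ are then random, and all other parameters are nonrandom.

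### 2.2 Honest Simultaneous Intervals

Let $\psi_j$ denote either $\mathrm{NIE}_j$ or $\mathrm{NDE}_j$. Possibly randomized intervals $I_1,\dots,I_q$ are *honest at level $1-a$* if
$$
\liminf_{n\to\infty}\ \inf\ P(\psi_j\in I_j\text{ for all }j)\ge 1-a .
$$
The infimum is over all parameter values, including all fixed values of the $\Delta_j$. We evaluate honest intervals under the soft constraint model by their normalized average half-length
$$
\mathcal L=\frac{\sqrt n}{\sigma_t\,\ell}\cdot\frac1{2q}\sum_j|I_j| .
$$

Set $c=R^2$ for the NIE and $c=1-R^2$ for the NDE. Let $h=\sqrt{c(1-c)}$, $v=1+\tau^2$ and $B=\tau^2/v$. In units of $\sigma_t^2/n$, the unconstrained and soft constraint variances are
$$
V_U=h^2+c^2=c,\qquad V_S=h^2+c^2B=c-c^2/v .
$$
For the NIE these are the expressions in Theorems 1 and 4 of Boss et al., with $\sigma_a=1$ and $\tau_a^2=\tau^2\sigma_t^2$, less the term due to estimating $\beta_m$. That error is shared by all exposures and will be negligible on the scale $\ell/\sqrt n$. Thus Bonferroni intervals that ignore the external study correspond to $\mathcal L=\sqrt{V_U}$, and those that trust the soft constraint model correspond to $\mathcal L=\sqrt{V_S}$.

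### 2.3 The Length Constant

Define
$$
r=\sqrt{1+2\tau^2},\qquad \lambda=\log\frac{r+1}{r-1},\qquad
u_1=\sqrt{\frac{Br}{\lambda}},\qquad u_2=u_1\cosh\frac\lambda2,\qquad u_3=\frac{r^2}{2\sqrt v}.
$$
Since $\tanh(\lambda/2)=1/r$, we have $u_2^2/u_3^2=2/(\lambda r)<1$. Let
$$
\kappa(u)=\begin{cases}
1-u^2/\tau^2, & 0\le u\le u_1,\\[4pt]
1-u^2/\tau^2+\dfrac{2}{Br}\displaystyle\int_{u_1}^u\sqrt{x^2-u_1^2}\,dx, & u_1\le u\le u_2,\\[8pt]
1/2-u^2/r^2, & u\ge u_2 .
\end{cases}\tag{1}
$$
This function is continuous and strictly decreasing, and $\kappa(u_3)=1/(4v)$. Put $J(u)=\kappa(u)-u^2$. Since $J(u_3)=-\tau^2$, the unique zero $\bar u$ of $J$ satisfies $\bar u<\min(1,u_3)$. Our constant is
$$
\Lambda(c,\tau)=\max_{0\le u\le\bar u}\Big\{cu+h\sqrt{J(u)}\Big\}.\tag{2}
$$
It is continuous in $(c,\tau)$.

### 2.4 Checked Soft Constraint Intervals

Regress $(Y,M)$ on $(A,C)$. Let $(\hat\theta_j,\hat\alpha_j)$ be the coefficients of exposure $j$, and let $\hat S$ be the residual covariance matrix. From $\hat S$ compute $\hat\sigma_t$, $\hat\Sigma_m$, $\hat\beta_m$, $\hat R^2$, $\hat c$ and $\hat h$. The unconstrained estimate $\hat\psi_j$ is $\hat\alpha_j^\top\hat\beta_m$ for the NIE and $\hat\theta_j-\hat\alpha_j^\top\hat\beta_m$ for the NDE.

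Fix $\epsilon>0$ and a compact interval $\mathcal T\subset(0,\infty)$. Let $F_q$ be the empirical distribution function of the observed differences
$$
D_j=\sqrt n(\hat\theta_j^E-\hat\theta_j)/\hat\sigma_t .
$$
Choose $\hat\tau\in\mathcal T$ so that $1+\hat\tau^2$ is closest to $q^{-1}\sum_jD_j^2$. Let $F_\tau$ and $f_\tau$ be the distribution function and density of $N(0,1+\tau^2)$, and put
$$
\eta_\tau(x)=q^{-1/2}e^{-x^2/(4v)}+q^{-1}.
$$
The *normality check* passes if $|F_q-F_{\hat\tau}|\le L^4\eta_{\hat\tau}$ everywhere.

If the check passes and $|D_j|\le\sqrt\ell$, report
$$
\hat\psi_j+\frac{\hat c\,(\hat\theta_j^E-\hat\theta_j)}{1+\hat\tau^2}\ \pm\ \Big[\{\Lambda(\hat c,\hat\tau)+\epsilon\}\frac{\hat\sigma_t\ell}{\sqrt n}+\pi_j\Big].\tag{3}
$$
Otherwise report
$$
\hat\psi_j\ \pm\ \Big[\sqrt{\hat c}\,\frac{\hat\sigma_t\ell}{\sqrt n}+\pi_j\Big].\tag{4}
$$
Here $\pi_j=\hat\sigma_t\sqrt{\ell/n}\,\{1+(\hat\alpha_j^\top\hat\Sigma_m^{-1}\hat\alpha_j)^{1/2}\}$ allows for the error in $\hat\beta_m$.

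## 3. Asymptotic Efficiency Results

### 3.1 Incongeniality That Cannot Be Detected

For a probability measure $G$, let $F_G$ be the distribution of $\Delta+\zeta$, where $\Delta\sim G$ and $\zeta\sim N(0,1)$ are independent.

**Theorem 1.**

(a) Fix $\tau,u,\epsilon>0$. There are symmetric probability measures $G=G_q$ such that, for large $q$,
$$
G(\{u\ell\})\ge q^{\kappa(u)-1-\epsilon}\qquad\text{and}\qquad\chi^2(F_G\,\|\,F_\tau)=o(1/q).
$$

(b) Fix $K$ and a compact interval $\mathcal T\subset(0,\infty)$. There is a constant $C$ such that, for $q\ge3$ and $\tau\in\mathcal T$, every $G$ with $|F_G-F_\tau|\le L^K\eta_\tau$ satisfies
$$
\int q^{\,1-\kappa(\min\{|\delta|/\ell,\ u_3\})}\,G(d\delta)\le CL^C .
$$

*Proof.* See Appendix B.

By the Cauchy–Schwarz inequality, the measures in (a) meet the hypothesis of (b). So for $0<u\le u_3$, the largest expected number of incongenialities of size $u\ell$ that can go undetected is $q^{\kappa(u)+o(1)}$.

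Each branch of (1) has an interpretation. Up to $u_1$, the data certify the tail exponent of the normal distribution. Between $u_2$ and $u_3$, the exponent agrees with the detection boundary of Cai, Jeng and Jin (2011) for added outliers. Between $u_1$ and $u_2$, more can be hidden than either calculation suggests.

### 3.2 The Shortest Honest Intervals

**Theorem 2.** Let $\Gamma=I$, and fix $\tau>0$, $\beta_m\ne0$, $\Sigma_m$ and $\sigma_e$. For any intervals that are honest at level $1-a$ and any $\epsilon>0$, there are coefficients $\alpha_j$ with $\max_j\|\alpha_j\|\to0$ such that, under the soft constraint model,
$$
\liminf_{n\to\infty}P\{\mathcal L\ge\Lambda(c,\tau)-\epsilon\}\ge1-a .
$$
This holds even if $\tau$, $\beta_m$, $\Sigma_m$ and $\sigma_e$ are known.

*Proof.* See Appendix B.

**Theorem 3.**

(a) The intervals (3)–(4) cover all $2q$ direct and indirect effects with probability tending to one, uniformly over all parameter values and external estimates.

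(b) Fix $\beta_m\ne0$, $\Sigma_m$ and $\sigma_e$, and suppose $\max_j\|\alpha_j\|=O(1)$. Under the soft constraint model with $\tau$ in the interior of $\mathcal T$, these intervals satisfy $\mathcal L\to\Lambda(c,\tau)+\epsilon$ in probability, for each of the two effects.

*Proof.* See Appendix B.

Since $\epsilon$ is arbitrary, $\Lambda$ is the exact constant for orthogonal exposures, in the worst case over bounded $\alpha_j$. It does not depend on the confidence level. The uniformity in Theorem 3(a) includes the singular case in which $\beta_m$ and all $\alpha_j$ vanish.

### 3.3 When Robustness to Incongeniality Is Free

Let $r_*=1.543\ldots$ solve $r\tanh(r/2)=1$, and put $\tau_*^2=(r_*^2-1)/2=0.691\ldots$

**Theorem 4.** Let $0<c<1$ and $\tau>0$.

(a) $\max\{V_S,\ (V_U+V_S)/4\}\le\Lambda^2<V_U$.

(b) There is $c_*(\tau)\in(0,1]$ such that $\Lambda^2=V_S$ if and only if $c\le c_*(\tau)$. It satisfies
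$$
\min\{1,\ (1+\tau^2)/2\}\le c_*(\tau)\le 2(1+\tau^2)/3 .
$$

(c) $c_*(\tau)=1$ if and only if $\tau\ge\tau_*$.

*Proof.* See Appendix B.

The values of $c$ for the two effects sum to one, so by (b) at least one effect always attains $V_S$. Only the effect that gains more from the external study can fail to attain it. This is the NDE when $R^2$ is small and the NIE when $R^2$ is large.

The term $(V_U+V_S)/4$ in (a) is the bound supplied by added outliers alone. It would suggest that robustness is free for all $c$ once $\tau^2\ge1/2$. Part (c) shows that the true threshold is higher.

## 4. Numerical Example

Boss et al. estimated $R^2$ between 0.08 and 0.10 in their birth cohort. At $R^2=0.09$, the NIE attains $V_S$ for every $\tau$. For the NDE, $c=0.91$, and evaluating (2) gives the following constants.

| $\tau^2$ | Unconstrained, $\sqrt{V_U}$ | Trusting the model, $\sqrt{V_S}$ | Shortest honest, $\Lambda$ |
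|---|---|---|---|
| 0.10 | 0.95 | 0.40 | 0.52 |
| 0.25 | 0.95 | 0.50 | 0.54 |
| 0.50 | 0.95 | 0.60 | 0.60 |

The maximum in (2) falls in the third, second and first branch of (1), respectively. These are limits for a growing number of exposures, and they are not a reanalysis of that cohort.

## 5. Discussion

With many exposures, an external total effect shortens simultaneous intervals even when coverage may not rely on it. The constant $\Lambda$ is the limit of this improvement, and Theorem 4 identifies when it equals the soft constraint benchmark.

The results are first order on the scale $\sqrt{\log q}$, so convergence is slow. The tolerances in Section 2.4 were chosen for the proofs and would need calibration before practical use. The lower bound assumes orthogonal exposures, and particular correlated designs may permit shorter intervals. We also use Gaussian errors throughout and evaluate length under a common random effect variance.

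## Appendix A: Auxiliary Results

Put
$$
\rho=e^{-\lambda}=\frac{r-1}{r+1},\qquad \omega^2=Br,\qquad w^2=\frac vr,\qquad b=\frac1{\omega^2}-\frac1{\tau^2}=\frac\rho r\in(0,1).
$$
Let $He_k$ be the Hermite polynomials with generating function $e^{yz-z^2/2}$, and let $H_k=He_k/\sqrt{k!}$. We use Cramér's inequality in the form proved by Indritz (1961):
$$
|H_k(y)|\le e^{y^2/4}\qquad\text{for all }k\text{ and all real }y.\tag{5}
$$

Define
$$
Q(s,y)=\int_0^s2\operatorname{arccosh}\max\Big\{1,\frac{|y|}{2\sqrt t}\Big\}\,dt .
$$
This function is concave and nondecreasing in $s$, and $Q(xs,\sqrt x\,y)=xQ(s,y)$ for $x>0$. It equals $y^2/2$ when $4s\ge y^2$. When $y=2\sqrt s\cosh\vartheta$ with $\vartheta\ge0$,
$$
Q(s,y)=\frac{y^2}2-\int_{2\sqrt s}^y\sqrt{z^2-4s}\,dz=\frac{y^2}{2}(1-\tanh\vartheta)+2s\vartheta .\tag{6}
$$

**Lemma 1.** For all $k$ and $y$, $H_k(y)^2\le3\sqrt{k+1}\,e^{Q(k,y)}$. If $4k\le y^2$, then also $H_k(y)^2\ge e^{Q(k,y)}/(3\sqrt{k+1})$.

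*Proof.* By (5) and symmetry, we may assume $k\ge1$ and $y\ge2\sqrt k$. Put $t_\pm(s)=(y\pm\sqrt{y^2-4s})/2$, so that $\partial_sQ=\log(t_+^2/s)=\log(s/t_-^2)$. Recall that $k!\le3\sqrt k\,(k/e)^k$.

On the circle $|z|=t=t_-(k)\le y/2$, the modulus of $e^{yz-z^2/2}$ is largest at $z=t$. Cauchy's estimate gives
$$
H_k(y)^2\le3\sqrt k\,\exp(k\log k-k-2k\log t+2yt-t^2).
$$
As a function of real $k$, the exponent vanishes at $0$ and has derivative $\log(k/t_-^2)$. It therefore equals $Q(k,y)$.

For the lower bound, the recurrence $He_{j+1}=yHe_j-jHe_{j-1}$ gives $He_{j+1}/He_j\ge t_+(j)$ by induction, because $t_+$ decreases and $t_+(j)=y-j/t_+(j)$. Hence $\log He_k(y)\ge\int_0^k\log t_+(s)\,ds$. Squaring and dividing by $k!$ completes the proof. ∎

**Lemma 2.** For $u\ge0$,
$$
1-\kappa(u)+bu^2=\max_{s\ge0}\Big\{Q(s,\sqrt2u/\omega)-(\lambda s-\tfrac12)_+\Big\},\tag{7}
$$
and some maximizer satisfies $s\le u^2/(2\omega^2)$. Moreover, $\kappa(u)\ge1/2-u^2/r^2$.

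*Proof.* The objective is concave in $s$. Its derivative shows that a maximizer is

- $s=u^2/(2\omega^2)$ for $u\le u_1$,
- $s=1/(2\lambda)$ for $u_1\le u\le u_2$,
- the point with $\vartheta=\lambda/2$ for $u\ge u_2$.

Substitution in (6) gives (1), where the last case uses $(1-1/r)/\omega^2-b=1/r^2$. Replacing $(\lambda s-\frac12)_+$ by $\lambda s-\frac12$ can only increase the maximum, and it yields the last formula for every $u$. ∎

Let $G_0=N(0,\tau^2)$, and define
$$
e_k(x)=e^{x^2/(4v)}H_k(x/w)e^{-x^2/(4w^2)},\qquad
g_k(\delta)=e^{-b\delta^2/2}H_k(\sqrt2\delta/\omega),
$$
$$
g_k^*(\delta)=(\omega\sqrt\pi)^{-1}e^{b\delta^2/2-\delta^2/\omega^2}H_k(\sqrt2\delta/\omega).
$$

**Lemma 3.**

(i) The functions $r^{1/4}e_k$ form an orthonormal basis of $L^2(F_\tau)$.

(ii) $\int g_kg_l^*\,d\delta=1\{k=l\}$, and $|g_k^*|$ is at most $\sqrt2\tau/\omega$ times the density of $G_0$.

(iii) $E\,e_k(\delta+\zeta)=\sqrt{1-b}\,\rho^{k/2}g_k(\delta)$.

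*Proof.* Parts (i) and (ii) follow from orthogonality and completeness of the Hermite polynomials, inequality (5), and the definition of $b$.

For (iii), use $v=(r^2+1)/2$ and $1-b=(r^2+1)/\{r(r+1)\}$ to check that
$$
\frac1{2w^2}-\frac1{2v}=\frac b{1-b},\qquad \frac{1-b}{w^2}=1-\rho,\qquad \frac{(1-b)^2}{w^2}=\frac{2\rho}{\omega^2}.
$$
By the first identity and completion of the square,
$$
E\,e_k(\delta+\zeta)=\sqrt{1-b}\,e^{-b\delta^2/2}\,E\,H_k(X/w),\qquad X\sim N\{(1-b)\delta,\ 1-b\}.
$$
By the other two, $E\exp(zX/w-z^2/2)=\exp(z\sqrt{2\rho}\,\delta/\omega-\rho z^2/2)$. Now compare coefficients of $z^k$. ∎

**Lemma 4.** Let $(D_1,\dots,D_q)$ be Gaussian, with positive variances and a correlation matrix of operator norm at most a constant $K$. Let $\bar F$ be the average of the marginal distribution functions. With probability $1-O(1/L)$, uniformly over such vectors,
$$
|F_q-\bar F|\le L^3\Big[\{\min(\bar F,1-\bar F)/q\}^{1/2}+1/q\Big]\quad\text{everywhere}.
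$$

*Proof.* By the Schur product theorem, every positive entrywise power of the correlation matrix has norm at most $K$. Hermite expansion therefore gives $\operatorname{Var}\sum_jg(D_j)\le K\sum_j\operatorname{Var}g(D_j)$. Consequently, the number of $\bar F(D_j)$ in an interval $I\subset[0,1]$ has mean $q|I|$ and variance at most $Kq|I|$.

Let $m=\lceil\log_2q\rceil$. For $0\le k\le i\le m$, sum the squared deviations of these counts over the dyadic intervals of length $2^{-i}$ in $[0,2^{-k}]$. By Markov's inequality and a union bound, with probability $1-O(1/L)$ every such sum is at most $L^3q2^{-k}$.

If $t\in(2^{-k-1},2^{-k}]$ is a multiple of $2^{-m}$, then $[0,t]$ is a union of at most $m+1$ of these intervals. Its count therefore deviates by at most $(m+1)(2L^3qt)^{1/2}$. Monotonicity handles other values of $t$, and the same argument applies at the right endpoint. ∎

## Appendix B: Proofs of the Theorems

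### Proof of Theorem 1

**(a)** Let $\mu$ place unit mass at each of $\pm u\ell$. Put $m_k=\int g_k\,d\mu$ and $N=\lfloor L/\lambda\rfloor$. Define the symmetric signed measure
$$
\nu(d\delta)=\mu(d\delta)-\sum_{k\le N}m_kg_k^*(\delta)\,d\delta .
$$
By Lemma 3(ii), $\int g_k\,d\nu$ equals $0$ for $k\le N$ and $m_k$ for $k>N$.

We first show that
$$
Z:=\sum_{k\ge0}\min(1,\sqrt q\,\rho^{k/2})\,|m_k|\le q^{1-\kappa(u)+o(1)} .\tag{8}
$$
With $s=k/(2L)$, the weight of the $k$th term is $q^{-(\lambda s-1/2)_+}$. Lemma 1 and the homogeneity of $Q$ give
$$
|m_k|\le4(k+1)^{1/4}\,q^{\,Q(s,\sqrt2u/\omega)-bu^2}.
$$
By (7), for any fixed $C$, the terms with $k\le CL$ sum to at most $q^{1-\kappa(u)+o(1)}$. By (5), $|m_k|\le2q^{u^2/\tau^2}$, so the remaining terms sum to at most one when $C$ is large. This proves (8).

Set $p=2q^{\kappa(u)-1-\epsilon}$, so that $pZ\to0$. The weights in (8) equal one for $k\le N$. By Lemma 3(ii), $G_0+p\nu$ is therefore a positive measure for large $q$.

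Let $f_\nu$ be the density of $\nu*N(0,1)$. Then $f_\nu/f_\tau\in L^2(F_\tau)$, and Parseval's identity with Lemma 3(i) and (iii) gives
$$
\int\frac{(pf_\nu)^2}{f_\tau}=\sqrt r\,(1-b)\,p^2\sum_{k>N}\rho^km_k^2\le\frac{\sqrt r\,p^2Z^2}{q}=o(1/q).
$$
By Cauchy–Schwarz, the total mass of $G_0+p\nu$ is $1+o(q^{-1/2})$. Dividing by this mass gives the required $G$.

**(b)** Write $\lesssim$ for inequality up to a factor $CL^C$, where $C$ depends only on $K$ and $\mathcal T$. Put $x_0=\sqrt v\,\ell$, so that $e^{x_0^2/(4v)}=\sqrt q$. Let $P_\delta=P(|\delta+\zeta|>x_0)$. The hypothesis at $\pm x_0$ gives
$$
\int P_\delta\,G(d\delta)\lesssim 1/q .\tag{9}
$$

*Step 1: nonnegative test functions.* For $0\le k\le Lu_3^2/(2\omega^2)$, define
$$
\phi_k(\delta)=e^{-b\delta^2/2}H_k(\delta/\omega)^2\ge0 .
$$
Then $\int\phi_k\,dG_0=\omega/\tau$. We can write $\phi_k=\sum_{i\le2k}a_ig_i$, and Lemma 3(ii) gives $|a_i|=|\int\phi_kg_i^*|\le\sqrt2$. By Lemma 3(iii), the function
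$$
T=(1-b)^{-1/2}\sum_{i\le2k}a_i\rho^{-i/2}e_i
$$
satisfies $E\,T(\delta+\zeta)=\phi_k(\delta)$.

By (5) and the Hermite recurrences, $H_i(y)e^{-y^2/4}$ is bounded by $1$ and its derivative by $\sqrt{i+1}$. Hence
$$
|T(x)|\lesssim\rho^{-k}e^{x^2/(4v)}\quad\text{for all }x,\tag{10}
$$
and $T'$ obeys the same bound on $[-x_0,x_0]$.

Let $T_0=T\,1_{[-x_0,x_0]}$. Integration by parts and the hypothesis give $|\int T_0\,d(F_G-F_\tau)|\lesssim\rho^{-k}q^{-1/2}$. By (10), $\int|T-T_0|\,dF_\tau$ has the same bound. Since $\int T\,dF_\tau=\omega/\tau$,
$$
\Big|\int T_0\,dF_G\Big|\lesssim1+\rho^{-k}q^{-1/2}.\tag{11}
$$

*Step 2: the effect of truncation.* We claim that, for all $\delta$,
$$
\big|E\,T_0(\delta+\zeta)-\phi_k(\delta)1\{|\delta|\le u_3\ell\}\big|\lesssim\rho^{-k}\sqrt q\,P_\delta .\tag{12}
$$
By symmetry, take $\delta\ge0$. The function $m(x)=\exp\{x^2/(4v)-(x-\delta)^2/2\}$ is proportional to a normal density with variance at most $2$ and mode $x_0\delta/(u_3\ell)$.

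If $\delta\le u_3\ell$, the mode lies in $[0,x_0]$, so $\int_{|x|>x_0}m\lesssim m(x_0)$. If $u_3\ell<\delta\le x_0$, the mode exceeds $x_0$, so $\int_{|x|\le x_0}m\lesssim m(x_0)$. In both cases Mills' ratio gives $m(x_0)\lesssim\sqrt q\,P_\delta$, and (12) follows from (10). If $\delta>x_0$, use $|T_0|\lesssim\rho^{-k}\sqrt q$ and $P_\delta\ge1/2$.

Integrating (12) against $G$, and using (9) and (11), we obtain
$$
\min(1,\sqrt q\,\rho^k)\int_{|\delta|\le u_3\ell}\phi_k\,dG\lesssim1 .\tag{13}
$$

*Step 3: choice of degree.* Given $0\le u\le u_3$, take the maximizer $s$ from Lemma 2. Put $k=\lfloor sL\rfloor$ and $y=u\ell/\omega$. Then $4k\le y^2$. By concavity,
$$
Q(sL,y)-Q(k,y)\le Q(1,y)=O(1+\log L).
$$
Lemmas 1 and 2 now give $q^{1-\kappa(u)}\lesssim\min(1,\sqrt q\rho^k)\,\phi_k(u\ell)$. Summing (13) over the $O(L)$ values of $k$ bounds the required integral over $|\delta|\le u_3\ell$.

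For $|\delta|>u_3\ell$, we have $P_\delta\gtrsim q^{-(\sqrt v-u_3)^2}=q^{-\kappa(u_3)}$. So (9) bounds the rest of the integral. ∎

### Proof of Theorem 2

Choose $u,z,\gamma>0$ such that $z^2+3\gamma<J(u)$ and $cu+hz>\Lambda-\epsilon$. Take $G$ from Theorem 1(a), with $\gamma$ in place of $\epsilon$.

*Step 1: a submodel.* Hold the coefficients of the regression of $(Y,M)$ on $C$ fixed, and let
$$
\alpha_j=\frac{\sigma_t\,x_j}{\sqrt n}\,\frac{\Sigma_m\beta_m}{\beta_m^\top\Sigma_m\beta_m},\qquad x_j\in\mathbb R .
$$
In this proof, compute $D_j$ with the true $\sigma_t$, and put $W_j=\sqrt n\,\hat\alpha_j^\top\beta_m/\sigma_t+R^2D_j$. The pairs $(D_j,W_j)$ are sufficient. Indeed, any contrast $d^\top\hat\alpha_j$ with $d^\top\Sigma_m\beta_m=0$ has mean zero and is independent of these pairs. A covariance calculation gives
$$
D_j=\Delta_j+\zeta_j,\qquad W_j=y_j+h\xi_j,\qquad y_j=x_j+R^2\Delta_j,
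$$
where all $\zeta_j$ and $\xi_j$ are independent standard normal variables. Up to a known constant, $\sqrt n\,\psi_j/\sigma_t$ equals $\pm y_j-c\Delta_j$, with the plus sign for the NIE.

*Step 2: honesty forces long intervals.* Let $\Omega^2=(qn/L)^{1/2}$. Under the prior $\Pi_G$, draw $\Delta_j\sim G$ and $y_j\sim N(0,\Omega^2)$, all independently. These variables remain independent in the posterior. The posterior of $y_j$ is normal with standard deviation $h_n\to h$.

If $|D_j|\le\sqrt\ell$, each of the values $\Delta_j=\pm u\ell$ has posterior probability at least
$$
G(\{u\ell\})\,e^{-(u\ell+\sqrt\ell)^2/2}\ge q^{J(u)-1-\gamma-o(1)} .
$$
A standard normal variable exceeds $z\ell$ with probability $q^{-z^2-o(1)}$. So for large $q$, the posterior of $\sqrt n\,\psi_j/\sigma_t$ gives mass at least $q^{\gamma-1}$ to each of two opposite half-lines at distance $2(cu+h_nz)\ell$ from each other.

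Let $N$ count the indices with $|D_j|\le\sqrt\ell$ and $\sqrt n\,|I_j|/\sigma_t<2(cu+h_nz)\ell$. Each such interval misses one of the two half-lines. The posterior probability of simultaneous coverage is therefore at most $\exp(-Nq^{\gamma-1})$. Averaging over the data and using honesty gives
$$
P_{\Pi_G}(N\le q^{1-\gamma/2})\ge1-a-o(1).\tag{14}
$$

*Step 3: transfer to the soft constraint model.* Under both $\Pi_G$ and $\Pi_{G_0}$, the vector $W$ has the same law and is independent of $D$. The chi-square divergence between the two laws of $D$ is $\{1+o(1/q)\}^q-1\to0$. Thus (14) also holds under $\Pi_{G_0}$.

Let $\Pi_*$ draw $\Delta_j\sim G_0$ and $x_j\sim N(0,\Omega^2)$ independently. The Kullback–Leibler divergence between $\Pi_{G_0}$ and $\Pi_*$ is $qR^4\tau^2/(2\Omega^2)\to0$. Thus (14) holds under $\Pi_*$.

Under $\Pi_*$, the fraction of indices with $|D_j|>\sqrt\ell$ tends to zero in probability. Hence $P_{\Pi_*}(\mathcal L\ge\Lambda-\epsilon)\ge1-a-o(1)$. Also $\max_j|x_j|\le2\Omega\ell=o(\sqrt n)$ with probability tending to one. Conditionally on $x$, the prior $\Pi_*$ is the soft constraint model. Some fixed $x$ in this range therefore has the stated property. ∎

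### Proof of Theorem 3

**(a)** *Step 1: estimated nuisance parameters.* Let $S$ be the covariance matrix of $(Y,M)$ given $(A,C)$. The errors $\sqrt n(\hat\theta_j-\theta_j,\hat\alpha_j-\alpha_j)$ are jointly $N(0,\Gamma\otimes S)$ and independent of $\hat S$.

The law of $S^{-1/2}\hat SS^{-1/2}$ is free of parameters, and this matrix is $I+O_P(n^{-1/2})$. The Kullback–Leibler divergence between $N(0,\Gamma\otimes\hat S)$ and $N(0,\Gamma\otimes S)$ is therefore $O_P(q/n)$. At a uniformly vanishing cost in total variation, we may condition on $\hat S$ and take the error covariance to be $\Gamma\otimes\hat S$.

Redefine $\Delta_j$ using $\hat\sigma_t$, and write $c,h$ for $\hat c,\hat h$. A covariance calculation then gives
$$
D_j=\Delta_j+\zeta_j,\qquad
\hat\psi_j-\psi_j=\frac{\hat\sigma_t}{\sqrt n}(-c\zeta_j\pm h\xi_j)\pm\alpha_j^\top(\hat\beta_m-\beta_m),
$$
where $\zeta$ and $\xi$ are independent $N(0,\Gamma)$ vectors.

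The following statements hold uniformly, because the laws involved are free of parameters:
$$
\sqrt n\,\|\Sigma_m^{1/2}(\hat\beta_m-\beta_m)\|/\sigma_e=O_P(1),\qquad
\max_j\|\Sigma_m^{-1/2}(\hat\alpha_j-\alpha_j)\|=o_P(1).
$$
Since $\sigma_e\le\sigma_t$, it follows that $|\alpha_j^\top(\hat\beta_m-\beta_m)|\le\pi_j$ for all $j$ with probability tending to one. Each variable $-c\zeta_j\pm h\xi_j$ has variance $c$, and $qP(|\zeta_1|>\ell)\to0$. So all intervals of the form (4) cover with probability tending to one.

*Step 2: what the check certifies.* Let $G$ be the empirical distribution of the $\Delta_j$. Suppose that the check passes and that the event of Lemma 4 holds with $\bar F=F_G$. The function $d=|F_G-F_{\hat\tau}|$ then satisfies
$$
d\le2L^4\eta_{\hat\tau}+L^3\sqrt{d/q},
$$
so $d\le L^7\eta_{\hat\tau}$ for large $q$. Thus $\hat\tau$ belongs to
$$
\mathcal T_G=\{\tau\in\mathcal T:|F_G-F_\tau|\le L^7\eta_\tau\}.
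$$
This set is nonrandom given $\hat S$. If it is empty, the check passes with vanishing probability and we are done. Otherwise fix $\tau\in\mathcal T_G$ for which $\Lambda(c,\tau)$ is within $\epsilon/8$ of its infimum over $\mathcal T_G$. Use this $\tau$ in $\kappa$, $J$ and $\bar u$, and put $t_j=\min(|\Delta_j|/\ell,\bar u)$. Since $\bar u<u_3$, Theorem 1(b) gives
$$
\sum_jq^{-\kappa(t_j)}\le CL^C .\tag{15}
$$

*Step 3: the union bound.* Apart from the term covered by $\pi_j$, the error of the center of (3), in units of $\hat\sigma_t/\sqrt n$, is
$$
c\Delta_j\pm h\xi_j-cD_j\hat\tau^2/(1+\hat\tau^2).
$$
For large $q$, a miss by (3) thus requires both $|D_j|\le\sqrt\ell$ and
$$
c|\Delta_j|+h|\xi_j|>\{\Lambda(c,\tau)+3\epsilon/4\}\ell .\tag{16}
$$
For bounded $t\le|\Delta_j|/\ell$, we have $P(|D_j|\le\sqrt\ell)\le q^{-t^2+o(1)}$ uniformly. There are two cases.

- Suppose $|\Delta_j|/\ell>\bar u+\epsilon/4$. Take $t=\bar u+\epsilon/4$. Since $\bar u^2=\kappa(\bar u)$, the probability that $|D_j|\le\sqrt\ell$ is at most $q^{-\kappa(t_j)-\epsilon^2/16+o(1)}$.
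- Otherwise, (2) and (16) imply $|\xi_j|>\{\sqrt{J(t_j)}+\epsilon/2\}\ell$. By independence of $\xi_j$ and $D_j$, the two requirements hold together with probability at most $q^{-t_j^2-J(t_j)-\epsilon^2/4+o(1)}=q^{-\kappa(t_j)-\epsilon^2/4+o(1)}$.

By (15), these probabilities sum to at most $q^{-\epsilon^2/16+o(1)}$. The bound is uniform in $c$ and $\Delta$, and it applies to both effects.

**(b)** Under the soft constraint model and given $\hat S$, the vector $D$ is centered Gaussian with covariance $(\sigma_t^2/\hat\sigma_t^2)(\tau^2I+\Gamma)$. Its common variance tends to $v$ in probability, so we may write it as $1+\tilde\tau^2$ with $\tilde\tau\to\tau$. Since $\|\Gamma\|_{\rm op}$ is bounded, $\hat\tau-\tilde\tau=O_P(q^{-1/2})$.

Lemma 4 gives $|F_q-F_{\tilde\tau}|\le L^3\eta_{\tilde\tau}$ with probability tending to one. The mean value theorem gives $|F_{\tilde\tau}-F_{\hat\tau}|\le O_P(1)\eta_{\hat\tau}$. Finally, $\eta_{\tilde\tau}\le O_P(1)\eta_{\hat\tau}$. To see this, note that the exponents differ by $O_P(L/\sqrt q)$ when $x^2\le(1+\tilde\tau^2)\ell^2$, and that $\eta_{\tilde\tau}\le2/q$ elsewhere.

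So the check passes with probability tending to one. By Markov's inequality, the fraction of indices with $|D_j|>\sqrt\ell$ tends to zero. Also $\max_j\pi_j=o_P(\ell/\sqrt n)$. The result follows from the continuity of $\Lambda$. ∎

### Proof of Theorem 4

**(a)** By (1) and Lemma 2,
$$
\max\Big\{1-\frac{u^2}B,\ \frac12-\frac{2u^2}{1+B}\Big\}\le J(u)\le1-u^2,
$$
and the upper bound is strict for $u>0$. Replace $J$ in (2) by each of these three parabolas in turn, maximizing over the range where it is nonnegative. By Cauchy–Schwarz, the squared maxima are $V_S$, $(V_U+V_S)/4$ and $V_U$.

**(b) and (c)** Consider the curve $P(u)=(u/\sqrt B,\sqrt{J(u)})$ for $0\le u\le\bar u$, and the unit vector $n_c=(c\sqrt B,h)/\sqrt{V_S}$. Then
$$
\Lambda/\sqrt{V_S}=\max_u\,\langle P(u),n_c\rangle .
$$
The curve lies on the unit circle for $u\le u_1$ and strictly outside it for $u>u_1$. Measured from the vertical axis, the angle of $P(u)$ increases from $0$ to $\pi/2$ with $u$. The angle of $n_c$ does the same with $c$.

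Suppose the maximum equals one. The point of the curve parallel to $n_c$ must then lie on the circle, so every point outside the circle has a larger angle than $n_c$. Decreasing $c$ decreases the inner product with each of those points. This monotonicity and the continuity of $\Lambda$ give a threshold $c_*$.

If $\bar u\le u_1$, the curve never leaves the circle, so $c_*=1$. If $\bar u>u_1$, some $n_c$ is parallel to a point outside the circle, so $c_*<1$. Now $\bar u\le u_1$ is equivalent to $B\le u_1^2$, hence to $\lambda\le r$, and hence to $r\tanh(r/2)\ge1$. This proves (c).

By (a), $\Lambda^2=V_S$ requires $V_U\le3V_S$, which is the condition $c\le2v/3$. This gives the upper bound on $c_*$.

For the lower bound, consider the line $v-2\sqrt v\,u$. It is tangent to $1-u^2/B$ at $u_0=B\sqrt v$, and to $\frac12-2u^2/(1+B)$ at $u_3$. It therefore lies above $J$ outside $[u_1,u_2]$. It also lies above $J$ on $[u_1,u_2]$, because $J$ is convex there:
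$$
J''(u)=\frac2B\Big\{\frac{u}{r\sqrt{u^2-u_1^2}}-1\Big\}\ge0 .
$$
Since $\lambda\le\sinh\lambda=r/\tau^2$, we have $u_0\le u_1$. Thus $J$ is bounded by the concave differentiable function that equals $1-u^2/B$ up to $u_0$ and follows the line afterwards.

With this majorant, the objective in (2) is concave. It has a stationary point at $cB/\sqrt{V_S}$, with value $\sqrt{V_S}$, whenever this point is at most $u_0$. That condition is $c\le v/2$, which completes the proof. ∎
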